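# Full-Band Bayesian Log-Periodogram Regression: Consistency under a False Moment Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grazian (2024) estimates the long memory parameter by a log-periodogram regression whose errors follow a frequency-dependent mixture with mean zero. We ask what this posterior converges to when every Fourier frequency is used and the series also has short memory. The regression is then misspecified, and least squares is in general inconsistent.

We prove that, for Gaussian series, the posterior nevertheless concentrates at the true parameter on the whole range $(-1,1/2)$, with no frequency cutoff and no short memory term in the regression. For stationary invertible ARFIMA processes of any order, the rate is $n^{-1/2}$ up to logarithms. For a short memory component of Sobolev smoothness $\beta>1/2$ and $|d|<1/2$, it is $n^{-(2\beta-1)/(4\beta+2)}$ up to logarithms, and this exponent is sharp. In contrast, suppose that the prior is conditioned on a large bound for the error variance, as the existing consistency theory requires. The posterior then concentrates near the biased least squares limit.

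*Keywords:* long memory, kernel stick-breaking process, misspecification, posterior contraction, log-periodogram

## 1. Introduction

The memory of a stationary time series is a property of its spectral density at one frequency, the origin. Series met in hydrology, finance or climate science also have short-range dependence, which shapes the rest of the spectrum. Keeping the two effects apart is the main difficulty in estimating the memory parameter; see Beran (1994) and Moulines and Soulier (2003) for reviews.

Let $\{X_t\}$ be a stationary process with spectral density
$$
f(\lambda)=\exp\{d_0\,x(\lambda)+g(\lambda)\},\qquad x(\lambda)=-\log\Big(4\sin^2\frac\lambda2\Big)=2\sum_{k\ge1}\frac{\cos k\lambda}{k}. \tag{1}
$$
Here $d_0$ is the memory parameter and the continuous function $g$ describes the short memory. For $j=1,\dots,N=\lfloor (n-1)/2\rfloor$, put
$$
\lambda_j=\frac{2\pi j}{n},\qquad I_j=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{it\lambda_j}\Big|^2,\qquad y_j=\log I_j,\qquad x_j=x(\lambda_j).
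$$
Geweke and Porter-Hudak (1983) and Robinson (1995) fit the regression
$$
y_j=c+d\,x_j+u_j,\qquad \mathbb E[u_j\mid\lambda_j]=0. \tag{2}
$$
Since (2) ignores $g$, they use only a shrinking band of frequencies near zero. Moulines and Soulier (1999) use all frequencies, and add a growing number of cosine regressors to account for $g$.

Grazian (2024) gives a Bayesian treatment of (2), with a kernel stick-breaking mixture prior on the law of the errors. The consistency theorem of that paper assumes independent observations, an exactly linear conditional mean, and a prior constrained to error variances below a large constant. Its simulations go much further. Gaussian ARFIMA$(1,d,1)$ series of length 10,000 supply 5,000 ordinates, which is the whole band, and most of the reported estimates are close to $d_0$ even when the short memory is strong. On the whole band, however, the restriction in (2) is false.

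Here we determine the limit of this posterior when the restriction is false. Without the variance bound the limit is $d_0$. With a large variance bound, the posterior settles near the limit of full-band least squares.

The reason is that a mean can be adjusted by moving a negligible mass very far away. Without a variance bound, the restriction in (2) therefore costs almost nothing, and the frequency-dependent weights can absorb $g$. To fit a wrong value of $d$, the weights must also absorb $(d_0-d)x(\lambda)$. This function is singular at the origin, and following it requires kernels so narrow that the prior rules them out.

Section 2 discusses related work. Section 3 defines the model and states the results. Section 4 specializes them to ARFIMA processes, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Bayesian methods for long memory and for misspecified regressions

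Most Bayesian approaches to long memory model $g$ explicitly. Liseo, Marinucci and Petrella (2001) split the spectrum at a threshold frequency. Rousseau, Chopin and Liseo (2012) use the exact Gaussian likelihood, and obtain rates for the spectral density and consistency for $d$.

The closest results on rates for $d$ are those of Kruijer and Rousseau (2013). They assume $|d_0|<1/2$ and use a correctly specified fractional exponential model with coefficients restricted to a Sobolev ball. With a random number of terms, they obtain the rate $n^{-(2\beta-1)/(4\beta+2)}$ up to logarithms for $\beta>1$, and a matching lower bound for $\beta>5/2$. A prior tuned to a known $\beta$ nearly attains the faster minimax rate $n^{-(2\beta-1)/(4\beta)}$. We find the first of these exponents for a regression that contains no term for $g$, under a prior that depends on neither $\beta$ nor a Sobolev radius. Both of our bounds hold for every $\beta>1/2$, the lower one along a subsequence.

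The two-component kernel that enforces a zero mean, and the consistency theory under a correct conditional mean, go back to Pelenis (2014). Norets (2015) and Chib, Shin and Simoni (2022) study other Bayesian treatments of conditional moment restrictions. Under misspecification, posteriors typically concentrate at a Kullback–Leibler minimizer (Berk, 1966; Kleijn and van der Vaart, 2006). That principle does not select a value in the unconstrained model, because every $d$ is at Kullback–Leibler distance zero from the limiting law of the data. This weakness of mean restrictions is known from Bahadur and Savage (1956), and Schennach (2007) shows its consequences for empirical likelihood.

Kernel stick-breaking processes are due to Dunson and Park (2008). Norets and Pelenis (2014) prove consistency for such mixtures by repeating many small sticks, and Norets and Pati (2017) obtain adaptive rates for multinomial logit weights. The repetition argument needs too many sticks for our purpose. Our main technical tool is a construction that reproduces analytic weights with exponentially small error using polynomially many sticks, up to the endpoints of the interval.

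## 3. Methods

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Each atom of the mixture is a density with mean zero,
$$
b_h(u)=\varpi_h\,\varphi_{\sigma_{1h}}(u-\mu_h)+(1-\varpi_h)\,\varphi_{\sigma_{2h}}\Big(u+\frac{\varpi_h\mu_h}{1-\varpi_h}\Big). \tag{3}
$$
The working model treats $y_1,\dots,y_N$ as independent, with densities
$$
p(y\mid\lambda,\theta)=\sum_{h\ge1}p_h(\lambda)\,b_h\big(y-c-d\,x(\lambda)\big),
$$
where
$$
p_h(\lambda)=V_hw_h(\lambda)\prod_{l<h}\{1-V_lw_l(\lambda)\},\qquad w_h(\lambda)=e^{-(\lambda-\psi_h)^2/\xi^2}.
$$
The symbol $\theta$ collects all the parameters. We call the pair $(V_h,\psi_h)$ a *stick*, with size $V_h$ and knot $\psi_h$.

The prior $\Pi$ has fixed hyperparameters and the following independent components.

- The intercept $c$ is normal, $d$ is uniform on $(-1,1/2)$, and $\xi$ is inverse gamma.
- The $V_h$ are i.i.d. beta, and the $\psi_h$ are i.i.d. uniform on $[0,\pi]$.
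- The atoms are i.i.d. The variables $\varpi_h$, $\sigma_{1h}^2$ and $\sigma_{2h}^2$ are independent, the first beta and the others inverse gamma. Given these, $\mu_h$ is normal with a fixed mean, and with a variance that is either fixed or proportional to $\sigma_{1h}^2$.

This is the prior of Section 3 of Grazian (2024), with the frequency domain taken to be $[0,\pi]$ and with a beta law for $\varpi_h$, which is left unspecified there. We use the ordinates without pooling or trimming.

Let
$$
\mathcal A_S=\Big\{\sup_{\lambda\in[0,\pi]}\sum_hp_h(\lambda)\int u^2b_h(u)\,du<S\Big\},\qquad \Pi_S=\Pi(\cdot\mid\mathcal A_S).
$$
The prior $\Pi_S$ satisfies the variance constraint in Theorem 2 of Grazian (2024).

### 3.1 Consistency properties

All limits are in probability under the true law $P$ of the time series. Under $P$ the ordinates are in general dependent.

**Assumption 1.** The process $\{X_t\}$ is stationary and Gaussian, with any mean and with spectral density (1). Moreover $d_0\in(-1,1/2)$, and for some $\beta>1/2$,
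$$
g(\lambda)=\sum_{k\ge0}a_k\cos k\lambda,\qquad \sum_k k^{2\beta}a_k^2<\infty .
$$

Put $\nu=\max(1,-2d_0)$, so that $1\le\nu<2$.

**Theorem 1.** *Under Assumption 1, $\Pi(|d-d_0|>\delta_n\mid y)\to0$, where*
$$
\delta_n=(\log n)^{56}\Big\{n^{-\frac{2\beta-1}{4\beta+2}}+n^{\frac12-\frac1\nu}\Big\}.
$$
*If the $a_k$ decay geometrically, the first term in braces can be omitted.*

The posterior is thus consistent on the entire parameter space. The second term equals $n^{-1/2}$ for $d_0\ge-1/2$. For smaller $d_0$ it accounts for leakage into the lowest ordinates (Hurvich and Ray, 1995). We have not tried to reduce the power of the logarithm.

**Theorem 2.** *Let $\beta>1/2$ and $|d_0|<1/2$. There are a function $g$ satisfying Assumption 1 and a sequence of sample sizes along which*
$$
\Pi\Big(d-d_0>(\log n)^{-8}\,n^{-\frac{2\beta-1}{4\beta+2}}\ \Big|\ y\Big)\to1 .
$$

The exponent in Theorem 1 is therefore exact in this range. For this $g$, equal-tailed credible intervals of any fixed level have coverage tending to zero along the sequence.

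Finally, define
$$
d_{LS}=d_0+\frac3{\pi^2}\sum_{k\ge1}\frac{a_k}{k}.
$$
This is the slope of the $L^2[0,\pi]$ projection of $\log f$ on $1$ and $x$. Let $d^*$ be the point of $[-1,1/2]$ nearest to $d_{LS}$.

**Theorem 3.** *Under Assumption 1, for every $\varepsilon>0$ there is $S_0$ such that, for each fixed $S\ge S_0$,*
$$
\Pi_S(|d-d^*|>\varepsilon\mid y)\to0 .
$$
*In particular, if $\sum_{k\ge1}a_k/k\ne0$, the posterior based on $\Pi_S$ is inconsistent for all large $S$.*

The proof also shows that the supremum defining $\mathcal A_S$ is finite almost surely, so $\Pi(\mathcal A_S)\to1$ as $S\to\infty$. Conditioning on an event of prior probability arbitrarily close to one can therefore destroy consistency.

When $d^*\neq d_0$, Theorems 1 and 3 together imply that $\Pi(\mathcal A_S\mid y)\to0$ for every $S$. The unconstrained posterior finds $d_0$ while sending the largest conditional error variance to infinity.

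## 4. Application to ARFIMA processes

For an ARFIMA$(p,d_0,q)$ process whose polynomials have no zeros on the unit circle, the $a_k$ decay geometrically. If $|d_0|<1/2$, Theorem 1 gives the parametric rate up to logarithms, without knowledge of $p$ or $q$.

For the polynomials $1-\phi z$ and $1+\vartheta z$, we have $a_k=2\{\phi^k-(-\vartheta)^k\}/k$. Hence
$$
d_{LS}-d_0=\frac6{\pi^2}\sum_{k\ge1}\frac{\phi^k-(-\vartheta)^k}{k^2}.
$$
Table 1 evaluates the limits for the four short memory settings of Grazian (2024).

| $(\phi,\vartheta)$ | $d_{LS}-d_0$ | Limit under $\Pi$ | $d^*$ |
|---|---|---|---|
| (0.8, 0.1) | 0.713 | 0.05 | 0.500 |
| (0.5, 0.1) | 0.413 | 0.05 | 0.463 |
| (0.1, 0.5) | 0.335 | 0.05 | 0.385 |
| (0.1, 0.8) | 0.476 | 0.05 | 0.500 |

*Table 1. Theoretical limits from Theorems 1 and 3 when $d_0=0.05$.*

## 5. Conclusion

A log-periodogram regression with kernel stick-breaking errors separates long from short memory on the full frequency band. The memory parameter is identified by the singularity of the regressor together with the prior penalty on narrow kernels. When a variance bound makes the moment restriction effective, the bias of least squares returns.

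The results are asymptotic and concern the infinite mixture with fixed hyperparameters. They do not cover the implementation in the simulations of Grazian (2024), which has 30 components and a hyperprior that makes small $\xi$ much more likely. Gaussianity enters only through Lemma 4 below, and we have not proved an analogue of that lemma for other processes.

## SUPPLEMENTARY MATERIAL

Throughout, $L=\log n$ and $n$ is large. The constant $C$ does not depend on $n$ and may change from line to line. We write
$$
\omega(u)=\exp(u-e^u)
$$
for the density of the logarithm of a standard exponential variable. Its mean is $-\gamma$, where $\gamma$ is Euler's constant. Its variance is $\pi^2/6$, and $\int e^{iu}\omega(u)\,du=\Gamma(1+i)\ne0$.

### A. Auxiliary results

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $B\ge T\ge C$, and let $q_1,\dots,q_K$ be positive on $\mathbb R$ with $1/2\le\sum_kq_k\le2$. Suppose that each $\log q_k$ is $2\pi$-periodic and extends holomorphically to $|\mathrm{Im}\,z|\le1/B$, with derivative bounded by $B$. Put $\bar q_k=q_k/\sum_lq_l$.*

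*Then there are $\xi\asymp1/(BT^3)$ and $M\le CKBT^6$ sticks in $(0,1/2]\times[0,\pi]$, each carrying a label in $\{1,\dots,K\}$, such that the weights $p_h(\lambda)$ with label $k$ add up to*
$$
\bar q_k(\lambda)+O(KBe^{-T/C}),
$$
*uniformly on $[0,\pi]$.*

*Proof.* The sticks are laid in two sweeps across the interval. We first build each sweep on the whole line. Put
$$
D=\lceil BT\rceil,\qquad \xi=\frac1{DT^2},\qquad \Delta=T^{-3},\qquad \Omega=\Big\{|\mathrm{Im}\,z|\le\frac1{20B}\Big\}.
$$
The first sweep runs from right to left and has amplitude $\alpha(z)=T\exp\{T(\cos z-1)\}$. The second runs from left to right and has amplitude $\alpha(z)=T$. Steps 1–3 apply to either sweep.

**Step 1: a family of sweeps.** Let $\mathcal R$ be the set of $K$-tuples $r=(r_k)$ of real trigonometric polynomials of degree at most $2D$, with $|r_k|\le1/10$ on $\Omega$. This set is convex, compact and finite-dimensional.

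For $r\in\mathcal R$ put $v_k=\alpha q_ke^{r_k}$. On $\Omega$ we have $|(\log\alpha q_k)'|\le3B$, and Bernstein's inequality gives $|r_k'|\le D/5$. Hence
$$
|\arg v_k|\le\tfrac14,\qquad |(\log v_k)'|\le D,\qquad \tfrac13\alpha(\mathrm{Re}\,z)\le\sum_k|v_k(z)|\le3\alpha(\mathrm{Re}\,z). \tag{4}
$$
At each knot $j\Delta\xi$, $j\in\mathbb Z$, place $K$ sticks. The $k$th has label $k$ and size $\Delta v_k(j\Delta\xi)$. Order the sticks by $j$ in the direction of the sweep, and then by $k$.

For $z\in\Omega$ and an offset $s$, put $u_j=\Delta(j-s)$ and
$$
\chi_{jk}=\Delta v_k(z+\xi u_j)e^{-u_j^2},\qquad W_{jk}=\prod_{(j',k')\text{ before }(j,k)}(1-\chi_{j'k'}),\qquad O_k(z,s)=\sum_j\chi_{jk}W_{jk}.
$$
The total weight of label $k$ at a real point $\lambda$ is $O_k(\lambda,\lambda/(\Delta\xi))$.

**Step 2: choice of $r$.** Take $s=0$. By (4), $\sum_k|\chi_{jk}|\le3T^{-2}$ and $|1-\chi_{jk}|\le1-|\chi_{jk}|/2$. Thus $|W_{jk}|\le1$ and $|W_{jk}-W_{j1}|\le3T^{-2}$. Also, for real $u$,
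$$
|v_k(z+\xi u)/v_k(z)-1|\le e^{|u|/T^2}-1.
$$
It follows that
$$
A_k(z):=\frac{O_k(z,0)}{v_k(z)}=A(z)+O(T^{-2}),\qquad A(z):=\Delta\sum_je^{-u_j^2}W_{j1}.
$$

Let $v=\sum_k|v_k(z)|$, so that $v\le3T$ and $\sum_{j,k}|\chi_{jk}|\ge v/C$. By telescoping,
$$
v\,(|A|+CT^{-2})\ge\Big|\sum_kv_kA_k\Big|=\Big|1-\prod_{j,k}(1-\chi_{jk})\Big|\ge1-e^{-v/C}\ge\frac v{CT}.
$$
So $|A|\ge1/(CT)$. The function $E_k=\log(A_k/A)$ is therefore holomorphic and $O(1/T)$ on $\Omega$. It is $2\pi$-periodic, it is real on $\mathbb R$, and it depends continuously on $r$.

Let $\mathcal V$ be the de la Vallée Poussin operator that preserves degrees up to $D$ and removes degrees above $2D$. It is a convolution with a real kernel of $L^1$ norm at most 3. For large $T$, the map $r\mapsto(-\mathcal VE_k)_k$ thus sends $\mathcal R$ continuously into itself. By Brouwer's theorem it has a fixed point, which we take as $r$.

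The $l$th Fourier coefficient of $E_k$ has modulus at most $e^{-|l|/(20B)}$. On the real line, therefore,
$$
|r_k+E_k|=|E_k-\mathcal VE_k|\le\min(1,CBe^{-T/20}).
$$
Since $O_k(\lambda,0)=\alpha Aq_ke^{r_k+E_k}$, the following holds at $s=0$:
$$
O_k=\bar q_k\sum_lO_l+O(KBe^{-T/20}). \tag{5}
$$

**Step 3: the offset is immaterial.** Fix a real $\lambda$. The function $s\mapsto O_k(\lambda,s)$ has period one and is holomorphic for $|\mathrm{Im}\,s|\le1/\Delta$. In that strip $\sum_{j,k}|\chi_{jk}|\le CT$, so $|O_k|\le e^{CT}$. Its $l$th Fourier coefficient is then at most $e^{CT-2\pi|l|T^3}$. Hence it varies by at most $e^{-T}$ over real $s$, and (5) holds for the actual weights.

**Step 4: restriction to $[0,\pi]$.** Delete all sticks whose knots lie outside $[0,\pi]$. A stick's weight is the probability that it gives the first success in independent trials with success probabilities $V_hw_h(\lambda)$. Deletion therefore changes the weight of any set of labels by at most the total weight that the deleted sticks had.

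Fix $\lambda\in[0,\pi]$. Sticks with knots farther than $\xi\sqrt T$ from $\lambda$ have total weight $O(Te^{-T})$, so only nearer ones matter.

In the first sweep, the nearby knots beyond $\pi$ have amplitude at most $Te^{-T}$. Nearby negative knots exist only if $\lambda\le\xi\sqrt T$. In that case they come after the knots in $[\lambda,\lambda+\xi]$, where $\alpha\ge T/2$, and those knots leave a mass of at most $e^{-T/C}$. So the restricted first sweep satisfies (5) on all of $[0,\pi]$, with error $O(KBe^{-T/C})$. It also uses all but $e^{-T/C}$ of the mass when $\lambda\le\xi\sqrt T$.

In the second sweep, let $\lambda\ge\xi\sqrt T$. No negative knot is nearby. The knots beyond $\pi$ come after those in $[\lambda-\xi,\lambda]$, which leave a mass of at most $e^{-T/C}$. So the restricted second sweep gives label $k$ the weight $\bar q_k+O(KBe^{-T/C})$ on $[\xi\sqrt T,\pi]$.

The first sweep followed by the second has the required weights. Together they contain at most $2K\{\pi/(\Delta\xi)+1\}\le CKBT^6$ sticks. ∎

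The next lemma corrects the mixing density for the smoothing caused by the normal kernel, an idea used by Kruijer, Rousseau and van der Vaart (2010).

**Lemma 2.** *Fix $G$, and put $T=L^3$ and $\sigma=T^{-2}$. Let $g_1$ be a real trigonometric polynomial of degree at most $J$, where $J\ge1$, with $|g_1|\le G$. There are $K\le CL^{11}$ points $m_k$ with $|m_k|\le CL^2$, and functions $q_k$ satisfying the hypotheses of Lemma 1 with $B=JT$, such that*
$$
\sum_k\bar q_k(\lambda)\,\varphi_\sigma(u+g_1(\lambda)-m_k)\ge(1-n^{-2})\,\omega(u)
$$
*for all $\lambda$ and all $u\in[-L^2,2\log L]$.*

*Proof.* Let $Z,Z'$ be independent standard normal variables, and define
$$
\omega^\sharp(z)=\mathbb E\big[\omega(z+i\sigma Z);\ |Z|\le\sqrt T\big].
$$
This function is entire, and it is real on $\mathbb R$. For $\mathrm{Re}\,z\le2\log L+2G+3$ we have $|(\log\omega)'|\le CL^2$, so $\omega^\sharp/\omega=1+o(1)$ uniformly. Cauchy's estimate then gives $|(\log\omega^\sharp)'|\le CL^2$ for $\mathrm{Re}\,z\le2\log L+2G+2$.

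Let the $m_k$ be the points of $T^{-3}\mathbb Z$ in $[-L^2-G-1,\,2\log L+G+1]$, and put
$$
q_k(\lambda)=T^{-3}\omega^\sharp(m_k-g_1(\lambda)).
$$
For $|\mathrm{Im}\,z|\le1/J$ we have $|g_1'(z)|\le eGJ$. Hence $|(\log q_k)'|\le CL^2J\le B$ for $|\mathrm{Im}\,z|\le1/B$.

For $|\mathrm{Im}\,z|\le1$,
$$
|\omega(z)|\le\exp(\mathrm{Re}\,z-e^{\mathrm{Re}\,z}/2). \tag{6}
$$
A contour shift gives $\int\omega^\sharp=1+O(e^{-T/2})$. Moreover,
$$
(\omega^\sharp*\varphi_\sigma)(u)=\mathbb E\big[\omega(u+\sigma(Z'+iZ));\ |Z|\le\sqrt T\big]=\omega(u)+O(e^{-T/2}).
$$
For the last equality, restrict the expectation to $|Z'+iZ|\le\sqrt T$ and use the mean value property.

The functions $\omega^\sharp(z)$ and $\omega^\sharp(z)\varphi_\sigma(u-z)$ have bounded $L^1$ norms on horizontal lines with $|\mathrm{Im}\,z|\le\sigma$. By Poisson summation, their Riemann sums over any translate of $T^{-3}\mathbb Z$ differ from their integrals by $O(e^{-2\pi T})$.

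By (6), keeping only the points $m_k$ changes the first sum by $O(e^{-L^2})$. It changes the second by $O(e^{-T})$, because every omitted point $m$ has $|u+g_1(\lambda)-m|\ge1$. Thus
$$
\sum_kq_k=1+O(e^{-L^2}),\qquad \sum_kq_k\,\varphi_\sigma(u+g_1-m_k)=\omega(u)+O(e^{-T/2}).
$$
Since $\omega(u)\ge e^{-2L^2}$ on the stated range, the result follows. ∎

**Lemma 3.** *Let $|t|\le4$, $r\ge2$ and $m\ge r^6$. Let $D_t$ be the Euclidean distance in $\mathbb C^m$ from $((j/m)^{it})_{j\le m}$ to the space of vectors $(H(j/m))_{j\le m}$, where $H$ is a polynomial of degree at most $r$. Then*
$$
D_t\ge\frac{\sqrt m\,|t|}{r+5}-C.
$$

*Proof.* The Müntz distance formula (Borwein and Erdélyi, 1995) states that, for $\mathrm{Re}\,a>-1/2$, the $L^2[0,1]$ distance from $s^a$ to the span of $1,s,\dots,s^r$ is
$$
(2\,\mathrm{Re}\,a+1)^{-1/2}\prod_{k=0}^r\frac{|a-k|}{|a+k+1|}.
$$
For $a=it$ the product telescopes to $|t|/\sqrt{(r+1)^2+t^2}$, which is at least $|t|/(r+5)$.

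Let $H$ attain $D_t$, so that $\sum_j|H(j/m)|^2\le m$. Markov's inequality on $[0,1]$ gives $\|H'\|_\infty\le2r^2\|H\|_\infty$. Hence $|H|\ge\|H\|_\infty/2$ at no fewer than $m/(8r^2)$ grid points. It follows that $\|H\|_\infty\le Cr$ and $\|H'\|_\infty\le Cr^3$.

The oscillation of $s^{it}-H(s)$ on $((j-1)/m,j/m]$ is then at most $C/j+Cr^3/m$. So this function is within $C/\sqrt m$, in $L^2[0,1]$, of the step function formed from its values at the right endpoints. That step function has norm $D_t/\sqrt m$. ∎

Choudhuri, Ghosal and Roy (2004) pass from independent exponential ordinates to a short memory Gaussian series by contiguity. For us a Kullback–Leibler bound is enough, through the standard inequality
$$
P(\mathcal B)\le\frac{KL(P,Q)+\log2}{\log\{1/Q(\mathcal B)\}}. \tag{7}
$$
From now on, $P$ denotes the true law of $y=(y_1,\dots,y_N)$.

**Lemma 4.** *Let Assumption 1 hold and fix $G$. Let $\tilde g$ be a cosine polynomial of degree less than $n$, with constant term $a_0$ and $|\tilde g|\le G$. Put $\tilde f=\exp(d_0x+\tilde g)$, and let $Ln^{1-1/\nu}\le J\le N$.*

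*Let $\tilde Q$ be the law of $y$ when the $I_j$ are independent exponential variables, with means $s_j=\mathbb E_PI_j$ for $j\le J$ and $s_j=\tilde f(\lambda_j)$ for $j>J$. Then*
$$
KL(P,\tilde Q)\le C\big(JL+L\|\tilde g'\|_\infty+n\|g-\tilde g\|_2^2\big).
$$
*Moreover, with $P$-probability tending to one, $|y_j|\le CL$ for all $j$, and $I_j\le CL\tilde f(\lambda_j)$ for all $j>J$.*

*Proof.* **Step 1: expectations.** Let $F_n$ be the Fejér kernel with integral one. Then
$$
\mathbb E_PI_j=\int_{-\pi}^{\pi} F_n(\lambda-\lambda_j)f(\lambda)\,d\lambda .
$$
Since $f$ is integrable and $f(\lambda)\ge\lambda^2/C$, we have $n^{-2}/C\le\mathbb E_PI_j\le Cn$. Define
$$
\epsilon_j=\int_{-\pi}^{\pi} F_n(\lambda-\lambda_j)\,\big|e^{d_0(x(\lambda)-x_j)}-1\big|\,d\lambda .
$$
We use the bounds $F_n(s)\le C/(ns^2)$ for $|s|\le\pi$, and $\int_{-\pi}^\pi|s|F_n(s)\,ds\le CL/n$.

Where the circular distance from $\lambda$ to $\lambda_j$ is at most $\lambda_j/2$, the last factor in $\epsilon_j$ is at most $C/\lambda_j$ times that distance. Elsewhere the distance is at least $(|\lambda|+\lambda_j)/5$. Therefore
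$$
\epsilon_j\le\frac{CL}{n\lambda_j}+\frac Cn\int_0^\pi\frac{1+(\lambda/\lambda_j)^{-2d_0}}{(\lambda+\lambda_j)^2}\,d\lambda\le\frac{CL}{n\lambda_j^{\nu}} .
$$
For $j>J$ this is at most $CJ/j$. In particular $\mathbb E_PI_j\le C\tilde f(\lambda_j)$ for such $j$. More precisely,
$$
\frac{\mathbb E_PI_j}{\tilde f(\lambda_j)}\le\int_{-\pi}^{\pi} F_n(\lambda-\lambda_j)e^{(g-\tilde g)(\lambda)}\,d\lambda+\frac{CJ}{j}+\frac{CL\|\tilde g'\|_\infty}{n}.
$$

Now $\sum_{j=0}^{n-1}F_n(\lambda-\lambda_j)=n/(2\pi)$, and $g-\tilde g$ is even and bounded with integral zero. So the integrals on the right, summed over $j\le N$, are at most $n/2+Cn\|g-\tilde g\|_2^2$. This gives
$$
\sum_{j\le N}\Big(\frac{\mathbb E_PI_j}{s_j}-1\Big)\le C\big(JL+L\|\tilde g'\|_\infty+n\|g-\tilde g\|_2^2\big). \tag{8}
$$

**Step 2: determinants.** Expand $(X_1,\dots,X_n)/\sqrt{2\pi}$ in the real orthonormal Fourier basis. Let $\Sigma$ be the covariance matrix of the $2N$ coordinates at $\lambda_1,\dots,\lambda_N$, which have mean zero. The formula for the divergence between Gaussian laws and the data processing inequality give
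$$
KL(P,\tilde Q)\le\sum_{j\le N}\Big(\frac{\mathbb E_PI_j}{s_j}-1+\log s_j\Big)-\frac12\log\det\Sigma .
$$
By the Kolmogorov–Szegő prediction formula, the full covariance matrix has determinant at least $\exp(\frac n{2\pi}\int_{-\pi}^\pi\log f)=e^{na_0}$. At most two coordinates are omitted, and each has variance at most $Cn$. Fischer's inequality gives $\log\det\Sigma\ge na_0-CL$.

Since $\prod_{j=1}^{n-1}2\sin(\pi j/n)=n$ and $\sum_{j=0}^{n-1}\tilde g(\lambda_j)=na_0$, we also have $\sum_{j\le N}\log s_j=na_0/2+O(JL)$. Together with (8), this proves the first claim.

**Step 3: range.** The ratio $I_j/\mathbb E_PI_j$ is a convex combination of two $\chi^2_1$ variables. It is below $s$ with probability at most $C\sqrt s$, and above $s$ with probability at most $Ce^{-s/2}$. A union bound and Step 1 prove the second claim. ∎

### B. Proof of Theorem 1

We first prove a statement that does not involve the true law. It follows the prior mass and testing scheme of Schwartz (1965) and Ghosal and van der Vaart (2007). The test is built directly for $d$, so no entropy bound for the mixtures is needed.

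**Proposition 1.** *Fix $G$. Let $1\le J\le\sqrt nL^{-53}$ and $\kappa=JL^{49}$. Let $d_1\in(-1,1/2)$, and let $g_1$ be a cosine polynomial of degree at most $J$ with $|g_1|\le G$. Put*
$$
U_j=y_j-d_1x_j-g_1(\lambda_j),
$$
$$
\mathcal T=\{|U_j|\le L^2\text{ for all }j,\quad U_j\le2\log L\text{ for all }j>J\}.
$$
*Let $Q$ be a law under which the $U_j$ are independent, with density $\omega$ for $j>J$ and with any translates of $\omega$ as densities for $j\le J$. Then, for large $n$, there is a set $\mathcal B$ with $Q(\mathcal B)\le e^{-\kappa}$ such that*
$$
\Pi\big(|d-d_1|>JL^{53}/\sqrt n\ \big|\ y\big)\le e^{-\kappa}\qquad\text{for all }y\in\mathcal T\setminus\mathcal B .
$$

*Proof.* Let $\Lambda_\theta$ be the ratio of $\prod_jp(y_j\mid\lambda_j,\theta)$ to the density of $Q$. Put $\delta=JL^{53}/\sqrt n=\kappa L^4/\sqrt n$.

**Step 1: the denominator.** Lemmas 1 and 2, with $T=L^3$, provide $M\le CJL^{32}$ labelled sticks and a value $\xi\asymp1/(JL^{12})$. Set $c=0$ and $d=d_1$. To a stick with label $k$ attach $\mu_h=m_k$, $\sigma_{1h}=\sigma$ and $\varpi_h=1$.

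Let $\mathcal N$ be the event that all these parameters, including $\xi$ and the $M$ sticks, lie within $e^{-T}$ of the chosen values. Each stick, together with its atom, meets this requirement with prior probability at least $\exp(-CT-CL^4/\sigma^2)\ge\exp(-CL^{16})$. The triple $(c,d,\xi)$ does so with probability at least $\exp(-CJL^{12})$. Hence $\Pi(\mathcal N)\ge\exp(-CJL^{48})$.

Discarding nonnegative terms gives
$$
p(y_j\mid\lambda_j,\theta)\ge\sum_{h\le M}p_h(\lambda_j)\,\varpi_h\,\varphi_{\sigma_{1h}}(y_j-c-dx_j-\mu_h).
$$
On $\mathcal N$, the partial derivatives of the right side with respect to the parameters are bounded by $n^C$. The perturbation of the parameters and the error in Lemma 1 therefore contribute at most $n^Ce^{-T/C}$, which is $o(e^{-2L^2}/n)$.

Let $\theta\in\mathcal N$ and $y\in\mathcal T$. For $j>J$, Lemma 2 now gives $p(y_j\mid\lambda_j,\theta)\ge(1-1/n)\,\omega(U_j)$. For $j\le J$, the normal densities above have arguments $O(L^2)$ and total weight at least $1/2$. So $p(y_j\mid\lambda_j,\theta)\ge\exp(-CL^{16})$, while $\omega\le1$. We conclude that
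$$
\int\Lambda_\theta\,d\Pi\ge e^{-\kappa}\qquad\text{on }\mathcal T. \tag{9}
$$

**Step 2: a sieve.** Let
$$
\mathcal F=\Big\{\xi\ge\frac1{\kappa L},\quad \max_j\sum_{h>n^2}p_h(\lambda_j)\le n^{-2}\Big\}.
$$
The inverse gamma tail gives $\Pi(\xi<1/(\kappa L))\le e^{-\kappa L/C}$. Given any larger $\xi$, we have $\mathbb E[V_hw_h(\lambda)]\ge1/(C\kappa L)$ on $[0,\pi]$. Each tail sum then has expectation at most $\{1-1/(C\kappa L)\}^{n^2}\le e^{-n}$. By Markov's inequality, $\Pi(\mathcal F^c)\le e^{-5\kappa}$.

**Step 3: on the sieve, the error law is nearly polynomial at low frequencies.** Put
$$
\rho=\frac1{\kappa L^2},\qquad m=\Big\lfloor\frac{n\rho}{4\pi}\Big\rfloor,\qquad r=\lceil L^2\rceil .
$$
Then $m\ge r^6$ and $\lambda_m\le\rho/2$. Let $\theta\in\mathcal F$, and let $z$ be complex with $|z|\le\rho$, so that $|z|/\xi\le1/L$.

If $\psi_h/\xi\le L/10$, then $|\arg w_h(z)|\le1/4$ and $|w_h(z)|\le e^{1/4}$. These bounds imply $|1-V_hw_h(z)|\le1$. If $\psi_h/\xi>L/10$, then $|w_h(z)|\le e^{-L^2/200}$. Hence $|p_h(z)|\le2$ for all $h\le n^2$.

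Put $t_\theta=2(d-d_1)$ and
$$
\Phi(z)=e^{i(c-g_1(z))}\,\lambda_m^{-it_\theta}\Big(\frac z{2\sin(z/2)}\Big)^{it_\theta}\sum_{h\le n^2}p_h(z)\int e^{iu}b_h(u)\,du .
$$
Since $\rho\le1/J$, this function is holomorphic and bounded by $Cn^2$ on $|z|\le\rho$. Its Taylor polynomial of degree $r$ is within $Cn^22^{-r}\le n^{-2}$ of it on $[0,\rho/2]$. Under the working model with parameter $\theta$,
$$
\mathbb E_\theta\big[(j/m)^{it_\theta}e^{iU_j}\big]=\Phi(\lambda_j)+O(n^{-2}),\qquad j\le m. \tag{10}
$$
These means thus agree with a polynomial in $j/m$ of degree at most $r$, up to $O(n^{-2})$.

**Step 4: a test.** Consider the grid of $t\in n^{-2}\mathbb Z$ with $\delta\le|t|\le4$. Lemma 3 gives $D_t\ge L\sqrt\kappa/C$. Let $e^t\in\mathbb C^m$ be the normalized residual of $((j/m)^{it})_{j\le m}$ after projection on the polynomials of degree at most $r$. Define
$$
Z_t=\sum_{j\le m}\overline{e^t_j}\,(j/m)^{it}e^{iU_j}.
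$$
Under $Q$, the mean of $Z_t$ is $\Gamma(1+i)D_t+O(\sqrt J)$, where the error comes from the terms $j\le J$.

Let $\theta\in\mathcal F$ have $|d-d_1|>\delta$. Some grid point $t$ is within $n^{-2}$ of $t_\theta$. For that $t$, (10) and the orthogonality of $e^t$ to polynomials give $|\mathbb E_\theta Z_t|\le1$.

Under either law the summands are independent. By Hoeffding's inequality, $Z_t$ deviates from its mean by more than $s$ with probability at most $4e^{-s^2/4}$.

Let $\mathcal D$ be the event that $|Z_t|\le|\Gamma(1+i)|D_t/2$ for some grid point. Then
$$
Q(\mathcal D)\le Cn^2e^{-\kappa L^2/C}\le e^{-2\kappa}.
$$
For each $\theta$ as above, $\mathcal D^c$ has probability at most $e^{-5\kappa}$ under the working model. By Fubini's theorem and Step 2,
$$
\mathbb E_Q\Big[\mathbf 1_{\mathcal D^c}\int_{|d-d_1|>\delta}\Lambda_\theta\,d\Pi\Big]\le2e^{-5\kappa}.
$$
Let $\mathcal B$ be the union of $\mathcal D$ and the event that this integral exceeds $e^{-2\kappa}$. Markov's inequality gives $Q(\mathcal B)\le e^{-\kappa}$, and (9) completes the proof. ∎

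To prove Theorem 1, take
$$
J=\big\lceil L^2n^{1-1/\nu}+n^{1/(2\beta+1)}\big\rceil ,
$$
and omit the second term when the $a_k$ decay geometrically. Both exponents of $n$ are below $1/2$, so $J\le\sqrt nL^{-53}$.

Let $d_1=d_0$ and $g_1=\tilde g=\sum_{k\le J}a_k\cos k\lambda$. Since $\beta>1/2$, we may take $G=\sum_k|a_k|<\infty$. Then $\|g_1'\|_\infty\le GJ$ and $n\|g-g_1\|_2^2\le CJ$.

Let $Q=\tilde Q$. Lemma 4 gives $KL(P,Q)\le CJL=o(\kappa)$ and $P(\mathcal T)\to1$. By (7), $P(\mathcal B)\to0$. Since $JL^{53}/\sqrt n\le\delta_n$, Proposition 1 proves the theorem. ∎

### C. Proof of Theorem 2

We hide a truncated copy of $x$ inside $g$, so that Proposition 1 applies at a wrong value of $d$. For a sample size $n$, put
$$
M=\lceil n^{1/(2\beta+1)}\rceil,\qquad \tau=\frac{M}{L^7\sqrt n},\qquad J=\lfloor ML^{-61}\rfloor,\qquad x^{[M]}(\lambda)=2\sum_{k=1}^{M}\frac{\cos k\lambda}k .
$$
The Sobolev norm of order $\beta$ of $\tau x^{[M]}$ is at most $C\tau M^{\beta-1/2}\le CL^{-7}$.

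Write $M_l,\tau_l,J_l$ for these quantities at sample size $n_l$. Choose $n_l$ increasing so fast that
$$
\sum_l(\log n_l)^{-7}<\infty,\qquad M_{l-1}\le J_l,\qquad \sum_{k>l}\tau_k\le1/n_l .
$$
Then $g=\sum_l\tau_lx^{[M_l]}$ satisfies Assumption 1, and the partial sums of this series are uniformly bounded.

At $n=n_l$, set
$$
g_1=\sum_{k<l}\tau_kx^{[M_k]},\qquad \tilde g=g_1+\tau x^{[M]},\qquad d_1=d_0+\tau .
$$
We have $\|\tilde g'\|_\infty\le CJ+2\tau M\le CJ$ and $n\|g-\tilde g\|_2^2\le C$. Lemma 4 gives $KL(P,\tilde Q)\le CJL=o(\kappa)$, where $\kappa=JL^{49}\asymp ML^{-12}$.

Let $Q$ be the law in Proposition 1 whose first $J$ marginals agree with those of $\tilde Q$. For $j>J$, the logarithms of the means of $I_j$ under $\tilde Q$ and $Q$ differ by
$$
\Delta_j=\tau\,(x^{[M]}-x)(\lambda_j).
$$
Both $x^{[M]}(\lambda_j)$ and $x_j$ are $O(L)$, and summation by parts bounds their difference by $Cn/(Mj)$. Hence $\max_j|\Delta_j|\to0$, and
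$$
\sum_j\Delta_j^2\le C\tau^2Ln/M=CML^{-13}=o(\kappa).
$$
Let $\mathcal B$ be the set in Proposition 1. The Cauchy–Schwarz inequality gives
$$
\tilde Q(\mathcal B)^2\le Q(\mathcal B)\int\Big(\frac{d\tilde Q}{dQ}\Big)^2dQ=Q(\mathcal B)\prod_{j>J}\frac1{1-(e^{\Delta_j}-1)^2}\le e^{-\kappa/2}.
$$
By (7), $P(\mathcal B)\to0$. Lemma 4 and $\max_j|\Delta_j|\to0$ give $P(\mathcal T)\to1$.

The posterior therefore concentrates on
$$
|d-d_0-\tau|\le JL^{53}/\sqrt n\le\tau/L .
$$
Since $\tau\ge L^{-7}n^{-(2\beta-1)/(4\beta+2)}$, the theorem follows. ∎

### D. Proof of Theorem 3

Take $J$, $g_1$, $Q$, $U_j$ and $\Lambda_\theta$ as in the proof of Theorem 1. Then $P(\mathcal T)\to1$ and $KL(P,Q)\le\sqrt n$. By (7), events of $Q$-probability at most $\exp(-n^{3/4})$ have vanishing $P$-probability.

This yields a law of large numbers. If $|\phi_j(u)|\le C(L^2+u^4+e^u)$, then
$$
\frac1N\sum_{j>J}\Big\{\phi_j(U_j)-\int\phi_j\,\omega\Big\}=o_P(1). \tag{11}
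$$
Indeed, setting $\phi_j$ to zero outside $[-L^2,2\log L]$ leaves the observed values unchanged on $\mathcal T$ and changes the integrals by $o(1)$. The terms are then $O(L^8)$. Hoeffding's inequality bounds the $Q$-probability of a deviation $1/L$ by $2\exp\{-n/(CL^{18})\}$.

Define
$$
t_{c,d}(\lambda)=g(\lambda)-\gamma-c-(d-d_0)x(\lambda),
$$
$$
R(c,d)=\frac1\pi\int_0^\pi t_{c,d}^2\,d\lambda=(a_0-\gamma-c)^2+\frac12\sum_{k\ge1}\Big\{a_k-\frac{2(d-d_0)}k\Big\}^2 .
$$
On $\mathbb R\times[-1,1/2]$, the function $R$ attains its minimum $R^*$ at $(c^*,d^*)$, where $c^*=a_0-\gamma$. When $|d-d^*|>\varepsilon$, we have $R\ge R_1:=R^*+\varepsilon^2$. Fix $\zeta\in(0,1)$ such that
$$
(1-\zeta)R_1>(1+\zeta)R^* . \tag{12}
$$

**Step 1: the numerator.** We use a dual form of the moment constraints, as in empirical likelihood (Owen, 2001). For real $s$ let
$$
\Psi_s(u)=\frac{1+2su+(1+\zeta)s^2u^2}{1+(1+\zeta)s^2S}.
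$$
The numerator is at least $\zeta/(1+\zeta)$. Hence, with $C$ depending only on $\zeta$,
$$
\log\Psi_s(u)\ge2su-Cs^2u^2-(1+\zeta)s^2S .
$$
Also, $\Psi_s$ has expectation at most one under any law with mean zero and variance at most $S$.

Let $t_j$ be $t_{c,d}(\lambda_j)$ with $g_1$ in place of $g$. The residuals are
$$
u_j=y_j-c-dx_j=t_j+U_j+\gamma .
$$
On $\{R\ge R_1\}$ we have $1+c^2\le CR$. Apply (11) to $(u+\gamma)^4$, and to $u+\gamma$ multiplied by each of $1$, $x_j$ and $g_1(\lambda_j)$. The indices $j\le J$ contribute $o(1)$ to these averages on $\mathcal T$. Uniformly on $\{R\ge R_1\}$, we obtain
$$
\frac1N\sum_jt_j^2=R\{1+o(1)\},\qquad \frac1N\sum_jt_ju_j=R\{1+o_P(1)\},\qquad \frac1N\sum_jt_j^2u_j^2\le\{C+o_P(1)\}R^2 .
$$
With $s_j=R_1t_j/(RS)$, it follows that
$$
\frac SN\sum_j\log\Psi_{s_j}(u_j)\ge(1-\zeta)R_1-\frac CS-o_P(1),
$$
uniformly on the same set. Here $C$ does not depend on $S$.

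The $s_j$ do not depend on the data. So the integral of $\Lambda_\theta\prod_j\Psi_{s_j}(u_j)$ over $\{R\ge R_1\}$ with respect to $\Pi_S$ has $Q$-expectation at most one. It is therefore at most $\exp(n^{3/4})$ with $P$-probability tending to one. Thus
$$
\frac SN\log\int_{|d-d^*|>\varepsilon}\Lambda_\theta\,d\Pi_S\le-(1-\zeta)R_1+\frac CS+o_P(1). \tag{13}
$$

**Step 2: a good error law at $(c^*,d^*)$.** Write $t=t_{c^*,d^*}(\lambda)$ and $\omega_\lambda=\omega(\cdot-\gamma-t)$. The density $\omega_\lambda$ has mean $t$. We write $o_S(1)$ for quantities that do not depend on $n$ and vanish as $S\to\infty$.

There is a finite location mixture $\hat\omega$ of normal densities, with a common scale $\sigma\le1$, such that $KL(\omega,\hat\omega)\le S^{-2}$, its mean is within $1/S$ of $-\gamma$, and its variance is at most 2. To obtain it, note first that convexity gives $KL(\omega,\omega*\varphi_\sigma)\le e^{\sigma^2/2}-1$. For a fixed small $\sigma$, truncate and discretize the mixing density $\omega$. The logarithms of the resulting mixtures are bounded in absolute value by a common multiple of $1+u^2$, so dominated convergence applies.

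For $\lambda\ge S^{-2}$ we have $|t|\le C\log S$. Let $t'$ be the mean of $\hat\omega(\cdot-\gamma-t)$, and put
$$
\eta=\frac{(1+\zeta)t'^2}{S},\qquad q^\lambda=(1-\eta)\,\hat\omega(\cdot-\gamma-t)+\eta\,\varphi_\sigma\Big(\cdot+\frac{(1-\eta)t'}{\eta}\Big).
$$
The last term is absent if $t'=0$. This density has mean zero. For large $S$, its variance is at most $3+t'^2+S/(1+\zeta)<S$. Moreover, uniformly in such $\lambda$,
$$
KL(\omega_\lambda,q^\lambda)\le S^{-2}-\log(1-\eta)=\frac{(1+\zeta)t^2+o_S(1)}S .
$$
On $[0,2S^{-2})$ we may use $\varphi_1$ instead. The integral of $KL(\omega_\lambda,\varphi_1)$ over that interval is $O(S^{-2}\log^2S)$.

A finitely supported law with mean zero is a finite mixture of mean-zero laws on at most two points. So each of the densities above is a finite mixture of kernels of the form (3).

For fixed $\lambda$, the map $\lambda'\mapsto KL(\omega_{\lambda'},q^\lambda)$ is continuous on $(0,\pi]$. Take a finite continuous partition of unity on $[0,\pi]$, subordinate to $[0,2S^{-2})$ and to small neighbourhoods of points of $[S^{-2},\pi]$. By convexity of the divergence, we obtain a finite mixture
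$$
q^*(u\mid\lambda)=\sum_{k\le K}q_k(\lambda)\,b^{(k)}(u)
$$
of kernels (3), with continuous weights and with variance uniformly below $S$, such that
$$
\frac1\pi\int_0^\pi KL\big(\omega_\lambda,q^*(\cdot\mid\lambda)\big)\,d\lambda\le\frac{(1+\zeta)R^*+o_S(1)}S . \tag{14}
$$
The same construction works at any $(c,d)$, with $R(c,d)$ in place of $R^*$. Letting $S\to\infty$ justifies the remark in Section 2 that every $d$ is at distance zero in the unconstrained model.

**Step 3: prior mass near this law.** Fix $S$. Choose $0<\iota\le S^{-2}$ so small that the weights $(1-\iota)q_k+\iota/K$ still give a variance uniformly below $S$. Approximate these weights uniformly by positive cosine polynomials summing to one, and apply Lemma 1 with $B=T$ large.

We obtain a value of $\xi$ and finitely many sticks, independent of $n$, with two properties. First, label $k$ has weight at least $(1-\iota)q_k$. Second, when label $k$ carries the atom $b^{(k)}$, the variance stays uniformly below $S$ provided that the remaining mass is given a law of variance at most one.

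The remaining sticks and atoms meet this last condition with positive probability. Near any fixed value of $\xi$, all the kernels $w_h$ are bounded below on $[0,\pi]$ by some $w_*>0$. The variances $v_h=\int u^2b_h$ satisfy $\mathbb E\log^+v_h<\infty$. Consequently
$$
Y=\sum_hv_h\prod_{l<h}(1-w_*V_l)<\infty\qquad\text{almost surely},
$$
and $Y$ bounds the variance of the mixture at every frequency. This also proves the finiteness claimed after Theorem 3.

Choose $y_0$ with $\Pi(Y\le y_0)>0$, and $k_0$ with $(1-w_*/2)^{k_0}y_0\le1/2$. Require the first $k_0$ remaining components to have $v_h\le1/2$ and $V_h\ge1/2$, and the sequence after them to have $Y\le y_0$. This event has positive probability, and on it the remaining mass has variance at most one.

Now also require $(c,d)$ to be within $1/n$ of $(c^*,d^*)$, and $\xi$ and the finitely many chosen sticks and atoms to be within $1/n$ of their values. For large $n$, the resulting event lies in $\mathcal A_S$ and has prior probability at least $n^{-C}$. On this event, and for $y\in\mathcal T$, all residuals are $O(L^2)$. The perturbation thus changes each chosen term by a factor $1+o(1)$, and
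$$
p(y_j\mid\lambda_j,\theta)\ge(1-2S^{-2})\,q^*(y_j-c^*-d^*x_j\mid\lambda_j).
$$

We have $|\log q^*(u\mid\lambda)|\le C(1+u^2)$. The indices $j\le J$ therefore contribute at least $-CJL^4=-o(N)$ to $\log\Lambda_\theta$. For the other indices, apply (11) to
$$
\phi_j(u)=\log q^*(u+\gamma+t_j\mid\lambda_j)-\log\omega(u),
$$
with $t_j$ evaluated at $(c^*,d^*)$. The averages of $-\int\phi_j\,\omega$ converge to the left side of (14). This is because $g_1\to g$ uniformly, and the integrand in (14) is continuous on $(0,\pi]$ and bounded by $C(1+\log^2\lambda)$. Hence
$$
\frac SN\log\int\Lambda_\theta\,d\Pi_S\ge-(1+\zeta)R^*-o_S(1)-o_P(1). \tag{15}
$$

By (12), (13) and (15), for every sufficiently large fixed $S$, the posterior probability $\Pi_S(|d-d^*|>\varepsilon\mid y)$ is exponentially small in $N$, with probability tending to one. Finally, $d_0$ is an interior point of $[-1,1/2]$, so $d^*=d_0$ only if $d_{LS}=d_0$. ∎
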